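\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pc}{\mathcal{P}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\RW}{R_{\mathrm{WZ}}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{Existence and Nonexistence of Optimal Wyner--Ziv Test Channels on Polish Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study whether the infimum defining the Wyner--Ziv rate-distortion function is attained on Polish alphabets. For coercive lower semi-continuous distortions on a locally compact reproduction alphabet, we prove that a finite infimum is attained whenever the source and the side information have a joint density conditionally on some common part. Without this condition, attainment can fail even on compact alphabets. For a uniform source under squared error, observed in symmetric two-point noise with one of three known, rationally independent amplitudes, we find the exact range of distortions for which no optimal test channel exists. When each variable is discrete given the other, our condition is necessary and sufficient for attainment under all such distortions, provided that the source carries one extra independent bit and the distortion may depend on the side information. For a real source with a continuous positive density in finitely-valued additive noise, neither proviso is needed, and the criterion is that the noise be lattice. We also give a mixture of two Gaussian pairs that has no optimal test channel at any positive finite rate under an errors-and-erasures distortion.
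\end{abstract}

\section{Introduction}
\label{sec:intro}

The Wyner--Ziv problem describes lossy compression when the decoder holds an observation that the encoder cannot see. For a source $X$, side information $S$ and distortion $\rho$, its rate-distortion function is
\begin{equation}\label{eq:WZ}
\RW(D)=\inf I(X;U|S),
\end{equation}
where $U-X-S$ is a Markov chain and some decoder $Y=g(U,S)$ satisfies
\begin{equation}\label{eq:fid}
\E\rho(X,S,Y)\le D.
\end{equation}
Wyner and Ziv \cite{WZ76} treated finite alphabets, where a cardinality bound on $U$ makes \eqref{eq:WZ} a minimum. Wyner \cite{Wyner78} extended the coding theorem to general sources under regularity assumptions and solved the quadratic Gaussian case; see \cite{GC20} for Gaussian vectors. In these works $\rho$ does not depend on $S$. Such dependence enters when a function of both variables is to be reproduced, as in Yamamoto \cite{Yamamoto82}.

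Without side information, attainment has a long history. Csisz\'ar \cite{Csiszar74} proved it by a compactness argument, which also covers powers of a Euclidean norm \cite{MGL11}. Rezaei \emph{et al.} \cite{RAC06} studied a weak-$*$ formulation. Most recently, Zou, Fan, Gao and Wang \cite{ZFGW26} obtained optimal reconstructions for two classes of lower semi-continuous distortions on noncompact alphabets, and proposed models with structural constraints as the next step. The question matters because optimality conditions and finite-blocklength bounds are often derived from an optimizer that is assumed to exist \cite{KT19}.

To our knowledge, no general existence theorem is available for \eqref{eq:WZ}. The main difficulty in \cite{ZFGW26} is that mass may escape to infinity. Here there is a second one, which compact alphabets do not remove. Along a minimizing sequence, the encoder and the decoder may oscillate faster and faster while staying in step with each other. The reconstruction in the weak limit may then depend on $X$ in a way that no decoder can reproduce at the limiting rate.

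In this paper we show that this effect is real and is governed by the joint law of $(X,S)$. For both distortion classes of \cite{ZFGW26}, a finite infimum is attained if the pair has a joint density conditionally on a common part (Theorem~\ref{thm:exist}). For pairs in which each variable is discrete given the other, this condition is also necessary for attainment under all such distortions, once an independent bit is appended to the source (Theorem~\ref{thm:char}). For finitely-valued additive noise and a source with a continuous positive density on $\R$, we obtain an arithmetic criterion within the classical formulation (Theorem~\ref{thm:lattice}). Finally, we locate the failure of attainment exactly in two models, one with a uniform source and squared error (Theorem~\ref{thm:mse}) and one with a Gaussian source and an errors-and-erasures loss (Theorem~\ref{thm:gauss}). Table~\ref{tab:compare} places these results beside earlier work.

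\begin{table*}[t]
\centering
\caption{Results on attainment of the rate-distortion infimum. ``Admissible'' refers to Assumption~\ref{ass:rho}. The classes of pairs are those of Definitions~\ref{def:cac} and~\ref{def:bi}. An ``exact criterion'' characterizes attainment under all distortions of the listed class.}
\label{tab:compare}
\small
\begin{tabular}{llll}
\toprule
\textbf{Result} & \textbf{Source and side information} & \textbf{Distortion} & \textbf{Conclusion}\\
\midrule
Csisz\'ar \cite{Csiszar74} & no side information & continuous, compact alphabet & existence\\
Zou \emph{et al.} \cite{ZFGW26} & no side information & admissible & existence at each slope\\
Wyner and Ziv \cite{WZ76} & finite alphabets & finite-valued & existence\\
\cite{Wyner78,GC20} & jointly Gaussian & squared error & explicit optimizer\\
\midrule
Theorem~\ref{thm:exist} & conditionally absolutely continuous & admissible & existence\\
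Theorem~\ref{thm:char} & bidiscrete, with an extra bit & admissible & exact criterion\\
Theorem~\ref{thm:lattice} & continuous positive density, finite noise & admissible, independent of $s$ & exact criterion\\
Theorems~\ref{thm:mse}, \ref{thm:gauss} & two explicit models & squared error; erasure loss & exact range of failure\\
\bottomrule
\end{tabular}
\end{table*}

Several ideas come from other subjects. Compactness of laws of posteriors is used in weak optimal transport \cite{BBP19}. Absolute continuity with respect to the product of the marginals is the Milgrom--Weber condition for Bayesian games \cite{MW85}. Oscillating strategies in its absence are studied in \cite{Stinchcombe11}, and Hellman and Levy \cite{HL17} tie the existence of equilibria under purely atomic beliefs to smoothness of an equivalence relation. Theorem~\ref{thm:char} is similar in spirit, and its proof uses the link between almost invariant sets and non-closed groups of coboundaries \cite{Schmidt80}. The game-theoretic results do not apply to \eqref{eq:WZ}, where one party observes the other's output and the alphabet of that output is itself optimized.

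Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:main} states the results with proof sketches, and Section~\ref{sec:discussion} describes what remains open. Complete proofs are in the appendices.

\section{The Problem Setting}
\label{sec:setting}

Let $\X$ and $\Sc$ be Polish, let $P$ be the law of $(X,S)$, and let $\Y$ be locally compact Polish. A \emph{test channel} is a variable $U$ with values in any Polish space, drawn from a kernel $K_x=P_{U|X=x}$ so that $U-X-S$, together with a Borel decoder $Y=g(U,S)$. Its rate is the relative entropy $I(X;U|S)$ of $P_{XSU}$ with respect to $P_{X|S}P_{SU}$, which obeys the usual chain rules \cite{Wyner78b}. We say that $\RW(D)$ is \emph{attained} if a test channel satisfying \eqref{eq:fid} has this rate. As in \cite{ZFGW26}, our subject is the optimization problem itself. Logarithms are natural, and $h_b$ is the binary entropy.

We use the two distortion classes of \cite{ZFGW26}, allowing dependence on $s$.

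\begin{assumption}[Admissible distortion]\label{ass:rho}
The Borel function $\rho:\X\times\Sc\times\Y\to[0,\infty]$ is of one of the following types.
\begin{enumerate}
\item \emph{Coercive:} for $P$-a.e.\ $(x,s)$, the sets $\{y:\rho(x,s,y)\le L\}$, $L<\infty$, are compact.
\item \emph{Dominated at infinity:} $\rho$ has a bounded Borel extension $\rho^*$ to the one-point compactification $\Y\cup\{\infty\}$, lower semi-continuous in $y$ for a.e.\ $(x,s)$, and $\rho(x,s,y_0)\le\rho^*(x,s,\infty)$ a.e.\ for some $y_0\in\Y$.
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:cont}
Independent randomness can be included in $U$ at no cost. Hence $\RW$ is convex and nonincreasing. If $\RW(D')<\infty$ for some $D'<D$, it is continuous at $D$. In that case, test channels with distortions tending to $D$ and rates tending to $r$ show that $\RW(D)\le r$.
\end{remark}

Following G\'acs and K\"orner \cite{GK73}, a \emph{common part} is a Polish-valued variable $W$ that is a.s.\ a Borel function of $X$ and also a Borel function of $S$.

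\begin{definition}\label{def:cac}
The pair $(X,S)$ is \emph{conditionally absolutely continuous} if, for some common part $W$,
\[
P\ll Q:=\int P_{X|W=w}\otimes P_{S|W=w}\;P_W(\D w).
\]
\end{definition}

\begin{definition}\label{def:bi}
The pair $(X,S)$ is \emph{bidiscrete} if $P_{X|S}$ and $P_{S|X}$ are a.s.\ purely atomic.
\end{definition}

The following models satisfy Definition~\ref{def:cac}.
\begin{itemize}
\item \textbf{Joint densities.} A constant $W$ works if $P$ has a density with respect to a product of $\sigma$-finite measures. This includes all pairs with $I(X;S)<\infty$ and all pairs with one countable alphabet.
\item \textbf{Noiseless measurements.} If $S=f(X)$, take $W=S$.
\item \textbf{Gaussian vectors.} For a possibly degenerate Gaussian pair in finite dimensions, take the canonical variates of correlation one.
\item \textbf{Lattice noise.} Let $S=X+N$ on $\R$, where $N$ is \emph{lattice}, meaning that $N\in a+h\Z$ a.s.\ for some $a\in\R$ and $h>0$. Then $W=X\bmod h$ is a common part, and given $W$ the source is discrete.
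\end{itemize}

\section{Main Results}
\label{sec:main}

\subsection{Existence}

\begin{theorem}\label{thm:exist}
Let $(X,S)$ be conditionally absolutely continuous.
\begin{enumerate}
\item Suppose that test channels $(U_n,Y_n)$ satisfy $\liminf_n I(X;U_n|S)=r<\infty$, and that the laws of $(X,S,Y_n)$ converge weakly. Then the limit is the law of $(X,S,Y)$ for a test channel of rate at most $r$.
\item For every admissible distortion, $\RW(D)$ is attained whenever it is finite. In the coercive case, the laws of $(X,S,Y_n)$ along a minimizing sequence are then tight, and each cluster point comes from an optimal test channel.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
See Appendix~\ref{app:exist}. Include $W$ in $U_n$ and pass to the posteriors $\Pi_n=P_{X|U_n}$, whose laws are always tight. The encoder's Markov constraint and the rate bound survive a weak limit. For the decoder, we show that $\E[\varphi(X)|S,U_n]$ is close in $L^1$ to one continuous function of $(\Pi_n,S)$, uniformly in $n$. The limiting reconstruction therefore carries no information about $X$ beyond $(\Pi,S)$.
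\end{proof}

The theorem requires no continuity of the density, no moment condition, and no bound on $I(X;U_n)$.

\subsection{Necessary and sufficient conditions}

\begin{theorem}\label{thm:char}
Let $(X,S)$ be bidiscrete, and let $B$ be a fair sign independent of $(X,S)$. The following are equivalent.
\begin{enumerate}
\item $P_{X|W}$ is a.s.\ purely atomic for some common part $W$.
\item $(X,S)$ is conditionally absolutely continuous.
\item For the source $(X,B)$ with side information $S$, and for every $\Y$ and every admissible distortion, $\RW(D)$ is attained whenever it is finite.
\end{enumerate}
If they fail, there are $\kappa\in(0,1]$ and a finite-valued distortion for this source, with $\Y=\{\pm1\}$, such that
\begin{equation}\label{eq:xor}
\RW(D)=\kappa\,(\log2-h_b(D)),\qquad 0<D<\tfrac12,
\end{equation}
and none of these values is attained.
\end{theorem}

\begin{proof}[Proof sketch]
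See Appendix~\ref{app:char}. If 1) fails, we find a set $E\subset\X\times\Sc$ and a sign function $c$ on $E$ that is a limit of products $a_n(x)b_n(s)$ but is not itself a product. The decoder is asked to estimate $Bc(X,S)$ on $E$. Sending a noisy copy of $Ba_n(X)$ approaches \eqref{eq:xor}, while an exact optimizer would factorize $c$.
\end{proof}

For finitely-valued additive noise, both the extra bit and the dependence of $\rho$ on $s$ can be removed.

\begin{theorem}\label{thm:lattice}
Let $X$ have a continuous positive density on $\R$, let $N$ be independent of $X$ with finitely many values, and let $S=X+N$. If $N$ is lattice, every finite value of $\RW$ is attained for every admissible distortion. Otherwise there are a finite-valued coercive distortion $\rho(x,y)$ on $\Y=\R\times\{\pm1\}$ and a level $D$ at which $\RW(D)$ is finite and not attained.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lattice}.
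\end{proof}

For a Gaussian source, noise on $\{0,1,3/2\}$ thus guarantees attainment, whereas noise on $\{0,1,\sqrt2\}$ does not.

\subsection{Nonattainment for standard distortions}

The distortions in the last two converses are tailored to the pair. The same failure occurs for squared error. Let $0<a_1<a_2<a_3\le1/4$ be linearly independent over $\mathbb Q$, for example $a_j=\sqrt j/8$. Let $X$ be uniform on $[0,1]$, let $A$ take values in $\{a_1,a_2,a_3\}$, each with positive probability, and let $Z$ be a fair sign, all independent. Set
\begin{equation}\label{eq:fading}
S=(A,\;X+AZ),\qquad \rho(x,y)=(x-y)^2,
\end{equation}
with $\Y=[0,1]$ or $\Y=\R$. Put $q_j=(1-2a_j)\Pr(A=a_j)$ and $\iota(m)=\log2-h_b\bigl(\frac{1-m}2\bigr)$. Let $m_j(\beta)$ be the largest root of $m=\tanh(2\beta a_j^2m)$, and define
\[
D(\beta)=\sum_{j=1}^3q_ja_j^2\bigl(1-m_j(\beta)^2\bigr).
\]
As $\beta$ increases from $1/(2a_3^2)$ to $\infty$, this decreases continuously and strictly from $D_{\max}=\sum_jq_ja_j^2$ to $0$. Hence $D_c:=D(1/(2a_2^2))$ lies in $(0,D_{\max})$.

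\begin{theorem}[Compact alphabets do not suffice]\label{thm:mse}
In the model \eqref{eq:fading}, for $\beta>1/(2a_3^2)$,
\[
\RW(D(\beta))=\sum_{j=1}^3q_j\,\iota(m_j(\beta)).
\]
The infimum is attained for $0<D<D_c$, and it is not attained for $D_c\le D<D_{\max}$.
\end{theorem}

\begin{proof}[Proof sketch]
See Appendix~\ref{app:mse}. For $D\ge D_c$, an optimal channel must spend no rate on the two smaller ambiguities. Its kernel then has the incommensurable periods $2a_1$ and $2a_2$, so it is constant. High-frequency square waves nearly have both periods and still resolve the largest ambiguity.
\end{proof}

Our last model mixes two pairs covered by Theorem~\ref{thm:exist}. Let $X,X'$ be jointly Gaussian and standard, with correlation $r\in(0,1)$. According to an independent hidden coin, $S=X$ with probability $q\in(0,1)$, and $S=X'$ with probability $p=1-q$. Let $\Y=\R\cup\{\mathsf e\}$ with $\mathsf e$ isolated, fix $c\in(0,1)$, and set
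\begin{equation}\label{eq:erasure}
\rho(x,y)=\one_{\{x\ne y\}}\quad(y\in\R),\qquad\rho(x,\mathsf e)=c.
\end{equation}
This distortion is admissible, with $\rho^*(x,\infty)=1$. Define
\begin{align*}
\Psi(t)&=t\log t-(qt+p)\log(qt+p),\\
\Phi(t)&=\min\{p,\;c(qt+p)\}.
\end{align*}

\begin{theorem}[A small singular part can destroy attainment]\label{thm:gauss}
In this model,
\begin{equation}\label{eq:gauss}
\RW(D)=\inf\{\E\Psi(H):\E\Phi(H)\le D\},
\end{equation}
where $H$ ranges over nonnegative random variables of mean one. We have $0<\RW(D)<\infty$ exactly when $cp<D<\min\{p,c\}$, and no test channel attains $\RW(D)$ at any such $D$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:gauss}.
\end{proof}

\section{Discussion and Future Work}
\label{sec:discussion}

Without side information, the hypotheses of \cite{ZFGW26} on the distortion are enough for attainment. With side information at the decoder, a hypothesis on the joint law is needed as well. Conditional absolute continuity is sufficient, and it is exact in the settings of Theorems~\ref{thm:char} and~\ref{thm:lattice}.

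We do not have a characterization for all pairs. For example, if $S$ is an erased copy of an atomless source, Definition~\ref{def:cac} fails, yet the squared-error problem reduces to one without side information. Lemma~\ref{lem:xor} gives an obstruction that is valid for every pair, and singular continuous additive noise would be a natural next case. It would also be useful to know whether the model of Theorem~\ref{thm:gauss} has optimal test channels under squared error, and how far Theorem~\ref{thm:exist} extends to several encoders or decoders.

\newpage
\onecolumn
\appendices

\section{Proof of Theorem~\ref{thm:exist}}
\label{app:exist}

We use two standard facts about Polish spaces.
\begin{itemize}
\item[(F1)] Suppose that $(Z,T_n)$ converges in law to $(Z,T)$, with the law of $Z$ fixed. Then $\liminf_n\E k(Z,T_n)\ge\E k(Z,T)$ for every Borel $k\ge0$ that is lower semi-continuous in $t$ for a.e.\ $z$. In particular, the expectations converge if $k$ is bounded, Borel, and continuous in $t$ \cite{Balder00}.
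\item[(F2)] For a Polish space $\mathcal U$ there is a Borel map $F:\pc(\mathcal U)\times[0,1]\to\mathcal U$ such that $F(\nu,\xi)$ has law $\nu$ when $\xi$ is uniform \cite[Lemma~3.22]{Kallenberg02}.
\end{itemize}
Here $\pc(\cdot)$ denotes the probability measures with the weak topology. Fix $W$ and $Q$ as in Definition~\ref{def:cac}. The next lemma is the step that excludes oscillation.

\begin{lemma}\label{lem:uniform}
Let $\varphi:\X\to[-1,1]$ be continuous and let $\varepsilon>0$. There is a continuous $a:\pc(\X)\times\Sc\to[-1,1]$ such that
\[
\E\bigl|\E[\varphi(X)|S,U]-a(P_{X|U},S)\bigr|\le\varepsilon
\]
for every test channel in which $W$ is a function of $U$.
\end{lemma}

\begin{proof}
Let $f=\D P/\D Q$. Choose a bounded continuous $\tilde f$ with $\inf\tilde f>0$ and $\|f-\tilde f\|_{L^1(Q)}\le\varepsilon/2$. The function
\[
a(\pi,s)=\frac{\int\varphi(x)\tilde f(x,s)\,\pi(\D x)}{\int\tilde f(x,s)\,\pi(\D x)}
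\]
is jointly continuous and bounded by one in absolute value.

Given a test channel, extend both $P$ and $Q$ by drawing $U$ from $K_X$. The density of one extension with respect to the other is still $f(X,S)$, and $(X,U)$ has the same law under both. Under $Q$, the variable $S$ is independent of $(X,U)$ given $W$. Since $W$ is a function of $U$, the $Q$-conditional law of $X$ given $(S,U)$ is $\Pi=P_{X|U}$.

Write $\langle k\rangle=\int k(x,S)\,\Pi(\D x)$ and $a=a(\Pi,S)$. Bayes' formula gives $\E_P[\varphi(X)|S,U]=\langle\varphi f\rangle/\langle f\rangle$, while $\langle(\varphi-a)\tilde f\rangle=0$. Therefore
\[
\E_P\Bigl|\frac{\langle\varphi f\rangle}{\langle f\rangle}-a\Bigr|
=\E_Q\bigl|\langle(\varphi-a)f\rangle\bigr|
=\E_Q\bigl|\langle(\varphi-a)(f-\tilde f)\rangle\bigr|
\le2\|f-\tilde f\|_{L^1(Q)}\le\varepsilon.\qedhere
\]
\end{proof}

\noindent\textbf{Step 1: Tightness of the posteriors.}
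Pass to a subsequence along which the rates tend to $r$. Replace $U_n$ by $(U_n,W)$. This is a test channel because $W$ is a function of $X$, and its rate is unchanged because $W$ is a function of $S$. Let $\Pi_n=P_{X|U_n}$.

Given $\varepsilon>0$, choose compact sets $C_j\subset\X$ with $P_X(C_j^c)\le\varepsilon4^{-j}$ for $j\ge1$. The set $\{\pi:\pi(C_j^c)\le2^{-j}\text{ for all }j\}$ is compact. Since $\E\Pi_n=P_X$, Markov's inequality shows that it contains $\Pi_n$ with probability at least $1-\varepsilon$. Along a further subsequence, $(X,S,\Pi_n,Y_n)$ therefore converges in law to some $(X,S,\Pi,Y)$.

\medskip\noindent\textbf{Step 2: The encoder and the rate.}
For bounded continuous $\psi$ and $k$, the chain $\Pi_n-X-S$ gives
\[
\E\bigl[(\psi(S)-\E[\psi(S)|X])\,k(X,\Pi_n)\bigr]=0.
\]
By (F1) this passes to the limit, so $\Pi-X-S$.

For bounded continuous $k$, the function $\int k(x,s,\pi)P_{X|S=s}(\D x)$ is Borel, and it is continuous in $\pi$. Hence (F1) also gives $P_{X|S}P_{S\Pi_n}\to P_{X|S}P_{S\Pi}$ weakly. Joint lower semi-continuity of relative entropy and data processing yield
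\[
I(X;\Pi|S)\le\liminf_nI(X;\Pi_n|S)\le r.
\]

\noindent\textbf{Step 3: The decoder.}
Take $\varphi,\varepsilon,a$ as in Lemma~\ref{lem:uniform}. Both $\Pi_n$ and $Y_n$ are functions of $(S,U_n)$. For every continuous $k$ with $|k|\le1$, it follows that
\[
\bigl|\E[(\varphi(X)-a(\Pi_n,S))\,k(S,\Pi_n,Y_n)]\bigr|\le\varepsilon.
\]
The integrand is bounded and continuous, so the inequality holds in the limit. Taking the supremum over $k$ gives
\[
\E\bigl|\E[\varphi(X)|S,\Pi,Y]-a(\Pi,S)\bigr|\le\varepsilon.
\]
As $\varepsilon$ is arbitrary, $\E[\varphi(X)|S,\Pi,Y]$ is a.s.\ a function of $(S,\Pi)$. As $\varphi$ is arbitrary, $X-(S,\Pi)-Y$ is a Markov chain. Let $\xi$ be an independent uniform variable, put $U=(\Pi,\xi)$, and decode by $F(P_{Y|S,\Pi},\xi)$. This test channel has the required law and has rate at most $r$, which proves 1).

\medskip\noindent\textbf{Step 4: Attainment.}
Let $\rho$ be coercive, let $\RW(D)<\infty$, and take a minimizing sequence satisfying \eqref{eq:fid}. Choose increasing compact sets $C_j\subset\Y$ such that every compact set lies in one of them. For fixed $L$, the coanalytic (hence $P$-measurable) sets
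\[
\Omega_j=\{(x,s):\rho(x,s,y)>L\text{ for all }y\notin C_j\}
\]
increase to a set of full measure. Moreover $\Pr(Y_n\notin C_j)\le D/L+P(\Omega_j^c)$, which proves tightness. By 1), each cluster point comes from a test channel of rate at most $\RW(D)$. By (F1), its distortion is at most $D$.

If $\rho$ is dominated at infinity, then $\rho^*$ is coercive on the compact metrizable space $\Y\cup\{\infty\}$. Take an optimal test channel for $\rho^*$ and replace the output $\infty$ by $y_0$. Its rate is at most $\RW(D)$, and its distortion does not increase. \qed

\section{Proof of Theorem~\ref{thm:char}}
\label{app:char}

A joint law with one discrete marginal is absolutely continuous with respect to the product of its marginals. Applied conditionally on $W$, this gives 1)$\Rightarrow$2). Condition 2) passes to the pair $((X,B),S)$, so Theorem~\ref{thm:exist} gives 2)$\Rightarrow$3). The remaining assertions follow from the two lemmas below.

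Let $E\subset\X\times\Sc$ be Borel. A \emph{product} on $E$ is a function equal $P$-a.e.\ on $E$ to $a(x)b(s)$, where $a$ and $b$ are Borel with values in $\{\pm1\}$.

\subsection{An obstruction valid for every pair}

\begin{lemma}\label{lem:xor}
Let $(X,S)$ be any pair. Suppose that $c:E\to\{\pm1\}$ is Borel and is a limit in $P$-measure of products $a_nb_n$ on $E$, but is not a product. Then the source $(X,B)$ has a finite-valued distortion with $\Y=\{\pm1\}$ for which \eqref{eq:xor} holds and is never attained.
\end{lemma}

\begin{proof}
Put $e(x)=\Pr((X,S)\in E\mid X=x)$, $A=\{e>0\}$ and $\kappa=P_X(A)>0$. Define
\[
\rho((x,b),s,y)=\frac{\one_E(x,s)}{\kappa\,e(x)}\,\one_{\{y\ne b\,c(x,s)\}}\quad\text{for }x\in A,
\]
and $\rho=0$ for $x\notin A$. The weight $\one_E/(\kappa e)$ has mean one. Fix $0<D<1/2$.

\emph{Upper bound.} Let $0<D'<D$, and let $Z$ be an independent sign with $\Pr(Z=-1)=D'$. Put $U=Ba_n(X)Z$ if $X\in A$, and let $U$ be an independent fair sign otherwise. Then $U$ is independent of $(X,S)$, and the rate is $\kappa(\log2-h_b(D'))$. The decoder $Y=Ub_n(S)$ has distortion tending to $D'$, by dominated convergence. Letting $D'\uparrow D$ gives ``$\le$'' in \eqref{eq:xor}.

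\emph{Lower bound.} For any test channel, $S$ is independent of $(B,U)$ given $X$. Let $\alpha(X,U)$ be a most likely value of $B$ given $(X,U)$, and let $\delta=\delta(X,U)\le1/2$ be its conditional error probability. Given $(X,S,U)$ with $(X,S)\in E$, the event $Y\ne Bc$ has probability $\delta$ if $Yc=\alpha$, and $1-\delta$ otherwise. Thus $\E\rho\ge\bar\delta:=\E[\delta\mid X\in A]$. By the chain rule and concavity,
\[
I(X,B;U|S)=I(X;U|S)+\E[\log2-h_b(\delta)]\ge I(X;U|S)+\kappa(\log2-h_b(\bar\delta)).
\]
This proves \eqref{eq:xor}.

\emph{Nonattainment.} Equality forces $I(X;U|S)=0$ and $\E\rho=\bar\delta=D$. By strict concavity, it also forces $\delta=D<1/2$ a.s.\ on $\{X\in A\}$. Hence
\[
c(X,S)=\alpha(X,U)\,g(U,S)\quad\text{a.s.\ on }\{(X,S)\in E\}.
\]
Both $U-X-S$ and $U-S-X$ now hold, so $P_{U|X=x}=P_{U|X=x,S=s}=P_{U|S=s}$ for $P$-a.e.\ $(x,s)$. By (F2) and Fubini's theorem, there is $t\in[0,1]$ such that
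\[
c(x,s)=\alpha\bigl(x,F(P_{U|X=x},t)\bigr)\;g\bigl(F(P_{U|S=s},t),s\bigr)
\]
a.e.\ on $E$. This makes $c$ a product, a contradiction.
\end{proof}

\subsection{Construction of the obstruction}

\begin{lemma}\label{lem:tame}
If $(X,S)$ is bidiscrete and condition 1) of Theorem~\ref{thm:char} fails, then there exist $E$ and $c$ as in Lemma~\ref{lem:xor}.
\end{lemma}

\begin{proof}
Let $V$ be the disjoint union of $\X$ and $\Sc$, with the measure $m=(P_X+P_S)/2$. Call a Borel set $E\subset\X\times\Sc$ \emph{tame} if some Borel map $w:V\to[0,1]$ is countable-to-one on a conull Borel set and satisfies $w(x)=w(s)$ a.e.\ on $E$. Null sets are tame. No set of full measure is tame, since otherwise $W=w(X)$ would satisfy 1).

\medskip\noindent\textbf{Step 1: Every tame set has a tame superset of larger measure.}
Let $w$ witness that $E$ is tame, and let $w$ be countable-to-one on the conull set $V_1$. Put
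\[
G=\{(x,s):x,s\in V_1,\ P_{S|X=x}(\{s\})>0,\ P_{X|S=s}(\{x\})>0\}.
\]
This Borel set has full measure and countable sections. The maps $w'(x,s)=w(x)$ and $w''(x,s)=w(s)$ are therefore countable-to-one on $G$. By the Luzin--Novikov theorem \cite[18.10]{Kechris95}, the domain of a countable-to-one Borel map splits into countably many Borel sets on which the map is injective. Since $P(E)<1$, there is a Borel set $J\subset G\setminus E$ of positive measure on which both $w'$ and $w''$ are injective.

If $w'=w''$ on a part of $J$ of positive measure, add that part to $E$. Otherwise, shrink $J$, keeping its measure positive, so that one rational number strictly separates $w'(J)$ from $w''(J)$. Define $\tau=w'\circ(w''|_J)^{-1}$ on $w''(J)$, and let $\tau$ be the identity elsewhere on $[0,1]$. Injective Borel images are Borel \cite[15.1]{Kechris95}, so $\tau$ is Borel. It is at most two-to-one, and $\tau\circ w$ witnesses that $E\cup J$ is tame.

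\medskip\noindent\textbf{Step 2: Some increasing union of tame sets is not tame.}
Start from $E_0=\emptyset$. Choose a tame $E_{n+1}\supset E_n$ whose gain in measure is at least half the supremum of the possible gains, and let $E=\bigcup_nE_n$. Any tame $E'\supset E$ satisfies $P(E'\setminus E)\le2P(E_{n+1}\setminus E_n)\to0$. By Step~1, $E$ is not tame. Let $w_n$ be a witness for $E_n$.

\medskip\noindent\textbf{Step 3: The products on $E$ are not closed.}
The sign functions on $(V,m)$ form a Polish group $\mathcal G$ under multiplication and convergence in measure. The same is true of the sign functions on $(E,P)$. The map $\partial a(x,s)=a(x)a(s)$ is a continuous homomorphism between these groups, and its image is the set of products.

Choose a dense sequence $(k_j)_{j\ge1}$ in $\ker\partial$, and set $w=\sum_j3^{-j}(1+k_j)$. Then $w(x)=w(s)$ a.e.\ on $E$, and every element of $\ker\partial$ is a.e.\ a function of $w$. Let $m_t$ be the conditional law of $m$ given $w=t$, and put $V_0=\{v:m_{w(v)}(\{v\})=0\}$. The map $w$ is countable-to-one off $V_0$. Since $E$ is not tame, $m(V_0)>0$.

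For a.e.\ $t$, the restriction of $m_t$ to $V_0$ is atomless. So is its image under $w_n$, because $w_n$ is countable-to-one on an $m_t$-conull set. Let $\mu_n(t)$ be the smallest median of this image in $[0,1]$. Put $a_n=1$ where $w_n\le\mu_n(w)$, and $a_n=-1$ elsewhere. Then $\partial a_n=1$ a.e.\ on $E_n$, and $a_n$ bisects the restriction of $m_t$ to $V_0$ for a.e.\ $t$. Consequently
\begin{equation}\label{eq:far}
\partial a_n\to1,\qquad m(a_n\ne k)\ge m(V_0)/2\quad\text{for all }k\in\ker\partial.
\end{equation}

A continuous surjective homomorphism of Polish groups is open \cite[1.2.6]{BK96}. If $\partial\mathcal G$ were closed, there would thus be $a_n'\to1$ with $\partial a_n'=\partial a_n$. Taking $k=a_na_n'$ contradicts \eqref{eq:far}. Hence the closure of $\partial\mathcal G$ contains a function $c$ that is not a product.
\end{proof}

\section{Proof of Theorem~\ref{thm:lattice}}
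\label{app:lattice}

The lattice case follows from Theorem~\ref{thm:exist}. Suppose that $N$ is not lattice. After a translation, its set of values $\mathcal A\subset[-d,d]$ contains $0$. Then $|\mathcal A|\ge3$, and the group $\Gamma$ generated by $\mathcal A$ is free abelian of rank at least two. Fix a nontrivial homomorphism $\chi:\Gamma\to\{\pm1\}$. Both $\Gamma$ and $\ker\chi$ are dense in $\R$. We use the fact that a measurable function that is a.e.\ invariant under each translation in a dense subgroup is a.e.\ constant.

\medskip\noindent\textbf{Step 1: The distortion.}
Given $S=s$, the source has probabilities $p(x|s)$ on $s-\mathcal A$. Their minimum $p_*(s)\in(0,1/3]$ is continuous in $s$. Divide $\R$ into equal intervals shorter than the least gap in $\mathcal A$. Choose $\theta:\R\to(0,1)$, constant on each interval, with two properties. First, $\theta(x)\le p_*(s)/8$ whenever $|x-s|\le3d$. Second, the values of
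\[
\ell=\log\frac{1+\theta}{1-\theta}
\]
on different intervals are different powers of $1/3$. For $y=(t,\sigma)\in\R\times\{\pm1\}$, define
\[
k(x,y)=\begin{cases}\dfrac{1+\sigma\chi(t-x)\theta(x)}{C(t,\sigma)},&x\in t-\mathcal A,\\[0.8em]\frac12e^{-|t-x|},&\text{otherwise},\end{cases}
\qquad\rho(x,y)=\log\frac2{k(x,y)},
\]
where $C(t,\sigma)$ is chosen so that $\sum_xp(x|t)k(x,y)=1$. Since $\theta\le1/24$, we have $1/2<k<2$ in the first case. Thus $\rho$ is nonnegative, finite and lower semi-continuous in $y$, with compact sublevel sets.

If $t\ne s$, some point of $s-\mathcal A$ lies outside $t-\mathcal A$, and there $k\le1/2$. If the two sets meet, then $t-\mathcal A$ lies within $3d$ of $s$, so $k\le1+3p_*(s)/8$ at their common points. Hence $\sum_xp(x|s)k(x,y)\le1-p_*(s)/8<1$. With $\pi=P_{X|S,U}$, the log-sum inequality gives, for every test channel,
\begin{equation}\label{eq:logsum}
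I(X;U|S)+\E\rho-\log2=\E\sum_x\pi(x)\log\frac{\pi(x)}{p(x|S)k(x,Y)}\ge0.
\end{equation}
Equality holds exactly when, almost surely,
\begin{equation}\label{eq:equality}
Y=(S,\sigma(U,S))\text{ for some sign function }\sigma,\qquad\pi(x)=p(x|S)k(x,Y).
\end{equation}

\noindent\textbf{Step 2: The bound is approached.}
Kronecker's theorem, applied to a basis of $\Gamma$, gives $\xi_n\in\R$ with $e^{i\xi_na}\to\chi(a)$ for all $a\in\mathcal A$. Let $\phi$ be an independent uniform phase, and put $b(x)=\sgn\cos(\xi_nx+\phi)$. Take $U=(\phi,V)$ and $Y=(S,Vb(S))$, where
\[
\Pr(V=v\mid X=x,\phi)=\tfrac12\bigl(1+vb(x)\theta(x)\bigr),\qquad v=\pm1.
\]
The event that $b(S-a)=\chi(a)b(S)$ for all $a\in\mathcal A$ is determined by $(S,\phi)$, and its probability tends to one. On this event \eqref{eq:equality} holds. All terms are bounded, so the distortions tend to
\[
D^*=\E\sum_{\sigma=\pm1}\tfrac12\bigl(1+\sigma\chi(N)\theta(X)\bigr)\,\rho(X,(S,\sigma)),
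\]
and the rates tend to $\log2-D^*$.

The functions $k(\cdot,(s,1))$ and $k(\cdot,(s,-1))$ differ on $s-\mathcal A$, because $\ell$ takes distinct positive values there. So $U=X$, decoded with the better sign, has distortion below $D^*$ and rate at most $\log|\mathcal A|$. Remark~\ref{rem:cont} and \eqref{eq:logsum} now give $\RW(D^*)=\log2-D^*$.

\medskip\noindent\textbf{Step 3: The bound is not attained.}
An optimal test channel at $D^*$ would satisfy \eqref{eq:equality}. Put $M_s(\D u)=P_{U|S=s}(\D u)/C(s,\sigma(u,s))$. By Bayes' formula, for Lebesgue-a.e.\ $s$ and all $x\in s-\mathcal A$,
\[
K_x(\D u)=\bigl(1+\sigma(u,s)\chi(s-x)\theta(x)\bigr)M_s(\D u).
\]
Take distinct $a,b,c\in\mathcal A$. For a.e.\ $z$, apply this identity to $x=z-a-b$, once with $s=z-a$ and once with $s=z-b$. The measures $M_{z-a}$ and $M_{z-b}$ are equivalent, and
\[
\log\frac{\D M_{z-a}}{\D M_{z-b}}(u)\in\{0,\pm\ell(z-a-b)\},
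\]
with value zero exactly when $\sigma(u,z-a)\chi(b)=\sigma(u,z-b)\chi(a)$.

The three logarithms for $(a,b)$, $(b,c)$ and $(c,a)$ add up to zero. The points $z-a-b$, $z-b-c$ and $z-c-a$ lie in different intervals, and distinct powers of $1/3$ satisfy no nontrivial relation with coefficients in $\{0,\pm1\}$. All three logarithms therefore vanish. Taking $b=0$, we obtain, for every $a\in\mathcal A$ and a.e.\ $z$,
\[
M_{z-a}=M_z,\qquad\sigma(u,z-a)=\chi(a)\sigma(u,z)\quad\text{for }M_z\text{-a.e.\ }u.
\]
The first identity shows that $M_z$ is a.e.\ equal to one nonzero measure. By Fubini's theorem, there is then a single $u$ for which the second identity holds for a.e.\ $z$ and all $a\in\mathcal A$, and hence for all $a\in\Gamma$. The sign function $\sigma(u,\cdot)$ is invariant under $\ker\chi$, so it is a.e.\ constant. This contradicts $\chi\not\equiv1$. \qed

\section{Proof of Theorem~\ref{thm:mse}}
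\label{app:mse}

Fix $\beta>1/(2a_3^2)$. Write $m_j=m_j(\beta)$, $R_\beta=\sum_jq_j\iota(m_j)$ and $T=X+AZ$. The event $E_j=\{A=a_j,\ a_j\le T\le1-a_j\}$ has probability $q_j$. Given $S$ on this event, $X$ is uniform on $\{T-a_j,T+a_j\}$. Outside $E_1\cup E_2\cup E_3$, the side information determines $X$.

\medskip\noindent\textbf{Step 1: Lower bound.}
For a test channel, put $M=\E[(X-T)/A\mid S,U]$. Then
\begin{equation}\label{eq:mse}
I(X;U|S)=\sum_j\E[\one_{E_j}\iota(M)],\qquad\E(X-Y)^2\ge\sum_ja_j^2\,\E[\one_{E_j}(1-M^2)],
\end{equation}
with equality for the conditional-mean decoder.

The even function $\iota(m)-\beta a_j^2m^2$ has derivative $\artanh m-2\beta a_j^2m$. Since $\artanh$ is strictly convex on $[0,1)$ with slope one at zero, its minimizers are exactly $\pm m_j$. Moreover $m_j=0$ exactly when $2\beta a_j^2\le1$. It follows that
\[
I(X;U|S)+\beta\,\E(X-Y)^2\ge R_\beta+\beta D(\beta).
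\]
Equality holds if and only if the decoder is the conditional mean and
\begin{equation}\label{eq:target}
|M|=m_j\quad\text{a.s.\ on }E_j,\qquad j=1,2,3.
\end{equation}

\noindent\textbf{Step 2: The bound is approached.}
By Kronecker's theorem, for each $j$ we can choose $\xi_j$ so that, modulo $2\pi$, the number $2a_j\xi_j$ is arbitrarily close to $\pi$ and the numbers $2a_i\xi_j$, $i\ne j$, are arbitrarily close to $0$. Let $\phi$ be an independent uniform phase, and put $b_j(x)=\sgn\cos(\xi_jx+\phi)$. With independent signs $Z_j$ of mean $m_j$, set
\[
U=\bigl(\phi,\;b_1(X)Z_1,\;b_2(X)Z_2,\;b_3(X)Z_3\bigr).
\]
On $E_j$, with conditional probability arbitrarily close to one, $b_j$ differs at the two points $T\pm a_j$ while each other $b_i$ agrees there. In that case $|M|=m_j$. By \eqref{eq:mse}, the rate and the distortion approach $R_\beta$ and $D(\beta)$. The choice $U=X$ gives $\RW(0)\le\log2$, so Remark~\ref{rem:cont} and Step~1 yield $\RW(D(\beta))=R_\beta$. In particular, this value is attained exactly when some test channel satisfies \eqref{eq:target}.

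\medskip\noindent\textbf{Step 3: Attainment for $D<D_c$.}
Here $\beta>1/(2a_2^2)$, so $m_2,m_3>0$. We add two-sided geometric noise, as in the privacy mechanism of \cite{GRS12}. For each $j$ with $m_j>0$, let $G_j$ be an independent integer variable with $\Pr(G_j=k)\propto r_j^{|k|}$, where $r_j=(1-m_j)/(1+m_j)$. Define
\[
U=\begin{cases}X+2a_1G_1+2a_2G_2+2a_3G_3,&m_1>0,\\(X+2a_2G_2+2a_3G_3)\bmod2a_1,&m_1=0.\end{cases}
\]
By rational independence, $(X,U)$ determines the $G_j$.

If $m_j>0$, moving $X$ from $T-a_j$ to $T+a_j$ with $U$ fixed lowers $G_j$ by one and leaves the other noise variables unchanged. The likelihood ratio of the two candidates is therefore $r_j^{\pm1}$, and $|M|=(1-r_j)/(1+r_j)=m_j$ on $E_j$. If $m_1=0$, the two candidates on $E_1$ give the same law of $U$, so $M=0$ there. Thus \eqref{eq:target} holds.

\medskip\noindent\textbf{Step 4: Nonattainment for $D_c\le D<D_{\max}$.}
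Here $m_1=m_2=0<m_3$. Suppose that \eqref{eq:target} holds, and put $d_j=2a_j$. Then
\[
K_x=K_{x+d_j}\quad\text{for a.e.\ }x\in[0,1-d_j],\qquad j=1,2.
\]
On $[0,d_1+d_2)\subset[0,1]$, consider the map that sends $x$ to $x+d_1$ if $x<d_2$, and to $x-d_2$ otherwise. It is an irrational rotation and leaves $x\mapsto K_x$ a.e.\ invariant. By ergodicity, $K_x$ is a.e.\ constant on this interval. By $d_1$-periodicity, it is a.e.\ constant on $[0,1]$. Hence $M=0$ on $E_3$ as well, contradicting $m_3>0$. \qed

\section{Proof of Theorem~\ref{thm:gauss}}
\label{app:gauss}

Let $R_0(D)$ denote the right side of \eqref{eq:gauss}. Since $\Phi\ge cp$, with equality only at zero, $R_0(D)=\infty$ for $D\le cp$. Variables $H$ with values $0$ and $1/\varepsilon$ show that $R_0(D)<\infty$ for $D>cp$.

The function $\Psi$ is strictly convex with $\Psi(1)=0$. Thus $\E\Psi(H)\ge0$, and $\E\Psi(H_n)\to0$ forces $H_n\to1$ in probability. As $\Phi$ is bounded and continuous, $R_0(D)=0$ exactly when $D\ge\Phi(1)=\min\{p,c\}$.

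\medskip\noindent\textbf{Step 1: Lower bound.}
Introduce a standard Gaussian variable $L$ given which $X$ and $X'$ are independent, each with law $\mathcal N(\sqrt rL,1-r)$. Let $J$ be the hidden coin. It is independent of $(S,L)$. Take a test channel of finite rate, with $U$ independent of $(L,X',J)$ given $X$. Then
\begin{equation}\label{eq:genie}
I(X;U|S)=I(X,L;U|S)=I(L;U|S)+I(X;U|S,L).
\end{equation}
Also,
\[
I(X;U|S,L)=I(X,J;U|S,L)\ge I(X;U|S,L,J)=p\,I(X;U|L),
\]
so $I(X;U|L)<\infty$.

Let $\lambda$ be the law of $(X',L,U)$, under which the first and last coordinates are independent given $L$. The law of $(X,L,U)$ has a density $H$ with respect to $\lambda$, and the law of $(S,L,U)$ has density $qH+p$. Hence $\E_\lambda H=1$ and
\[
I(X;U|S,L)=I(X;U|L)-I(S;U|L)=\E_\lambda\Psi(H).
\]
When the coin selects $X'$, the law of $X$ given $(S,L,U)$ is $P_{X|L,U}\ll P_{X|L}$. This law is atomless, so a real output is a.s.\ wrong. Therefore
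\[
\E\rho\ge\E_\lambda\bigl[p\,\one_{\{g\ne\mathsf e\}}+c(qH+p)\one_{\{g=\mathsf e\}}\bigr]\ge\E_\lambda\Phi(H).
\]
By \eqref{eq:genie}, every test channel of finite rate satisfying \eqref{eq:fid} obeys
\begin{equation}\label{eq:gap}
I(X;U|S)\ge I(L;U|S)+R_0(D).
\end{equation}

\noindent\textbf{Step 2: The bound is approached.}
Let $H$ be feasible in \eqref{eq:gauss}, with $\E\Psi(H)<\infty$. Convexity gives $\Psi(t)\ge pt\log t$, so $H\log H$ is integrable. Realize $H$ as a function on $\R/\Z$ with Lebesgue measure, and let $V$ be an independent variable with density $H$. Put
\[
U_n=(nX+V)\bmod1,\qquad V_n=(U_n-nS)\bmod1.
\]
The decoder outputs $S$ if $c(qH(V_n)+p)>p$, and $\mathsf e$ otherwise.

If the coin selects $X$, then $V_n=V$. If it selects $X'$, then $V_n=(V+n(X-X'))\bmod1$, whose density tends uniformly to one. The distortions therefore tend to $\int\Phi(H)$. Comparing the law of $U_n$ given $S=s$ with the probability density $u\mapsto qH(u-ns)+p$ gives
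\[
I(X;U_n|S)\le\E\log\frac{H(V)}{qH(V_n)+p}\longrightarrow\int\Psi(H).
\]
Thus $\RW(D'')\le R_0(D)$ for all $D''>D$. In particular, $\RW$ is finite on $(cp,\infty)$ and hence continuous there. Together with \eqref{eq:gap}, this proves $\RW=R_0$.

\medskip\noindent\textbf{Step 3: The bound is not attained.}
Suppose that a test channel attains $\RW(D)\in(0,\infty)$. By \eqref{eq:gap}, $I(L;U|S)=0$. On the other hand,
\[
P_{U|S=s,L=l}=qK_s+p\int K_x\,P_{X|L=l}(\D x),
\]
and $(S,L)$ has a positive density on $\R^2$. The integral is therefore a.e.\ constant in $l$.

For each Borel set $C$, the bounded function $x\mapsto K_x(C)$ thus has a constant Gaussian convolution. Gaussian convolution is injective on bounded functions, so this function is a.e.\ constant. It follows that $U$ is independent of $(X,S)$ and has rate zero, a contradiction. \qed

\end{document}
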